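# Commitment over General Reverse Elastic Channels: Capacity, Strong Converse, and Refined Asymptotics in the Binary Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reverse elastic channel (REC), a dishonest committer has more control over the noise than an honest one. Budkuley, Joshi, Mamindlapally and Yadav found the commitment capacity of the binary symmetric REC. We give a single-letter capacity formula for every memoryless REC with finite outputs and finitely many honest inputs. The dishonest committer may choose adaptively from any compact family of channel behaviours, and may receive side information about the receiver's output. The receiver has no control over the channel. Our converse covers fully interactive protocols and is strong: capacity cannot be exceeded with $o(n)$ bits of leakage when the soundness and binding errors are constants satisfying $\epsilon_b<(1-\epsilon_s)^2$. This threshold is exact.

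For the binary symmetric REC, we also determine the optimal rate for given soundness and concealment exponents, at fixed binding error, on an explicit range that includes all sufficiently small exponents. Finally, for fixed positive errors below the threshold and fixed positive mutual-information leakage, we find the exact second-order term, which has order $\sqrt{n\log n}$. Without elasticity, the back-off from capacity has the larger order $\sqrt n\log n$.

## I. Introduction

Two chess players adjourn a game overnight. Alice writes down her next move and seals it, so that Bob cannot study it and she cannot revise it. A *commitment* protocol provides the same service when there is no envelope. Its *commit* phase fixes Alice's string while hiding it, and its *reveal* phase lets Bob check what she later announces.

Noise makes this possible against computationally unbounded parties [2]. Winter *et al.* [3] found the *commitment capacity* of discrete memoryless channels (DMCs). Imai *et al.* [4] treated correlated sources, for which Tyagi and Watanabe [5] proved a strong converse. Our subject is noise that a cheating committer can influence.

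**Unreliable Channels:** Damgård *et al.* [6] introduced unfair noisy channels, in which either party can tamper with a binary symmetric channel (BSC). Crépeau *et al.* [7] found their capacity under a restriction on the public discussion. They also conjectured the capacity of the following one-sided model.

**Definition 1 (Binary REC).** Let $0<\gamma\le\delta<1/2$. The channel REC$[\gamma,\delta]$ is a BSC($\delta$) when Alice is honest. A dishonest Alice may secretly choose any crossover probability in $[\gamma,\delta]$ at each use. The case $\gamma=\delta$ is the ordinary BSC.

The main theorem of Budkuley *et al.* [1] confirms that conjecture:
$$\mathbb C_{REC}=H(\delta)-H(\kappa),\qquad \kappa:=\frac{\delta-\gamma}{1-2\gamma}.\tag{1}$$
Later work considered further binary models [8] and Gaussian unfair channels [9]. Wu *et al.* [10] obtained achievable rates over a BSC when the cheater is limited only by entropy constraints. Hayashi [11] allowed a dishonest Alice a larger input alphabet, under conditions that let Bob distinguish each honest input from her alternatives. We impose no such condition, and study the following model.

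**Definition 2 (General REC).** Let $\mathcal A,\mathcal Y$ be finite sets. Let $\mathcal S$ be a compact set of *modes*, with distributions $W_s$ on $\mathcal A\times\mathcal Y$ depending continuously on $s\in\mathcal S$. Let $\mathcal S_0\subseteq\mathcal S$ be finite and nonempty. At each use, Alice selects a mode $s$ and a fresh pair $(A,Y)\sim W_s$ is drawn. Alice observes $A$ and Bob observes $Y$. An honest Alice selects from $\mathcal S_0$, and a dishonest Alice from $\mathcal S$.

A mode specifies both the input and any tampering. For REC$[\gamma,\delta]$, we have $\mathcal S=\{0,1\}\times[\gamma,\delta]$ and $\mathcal S_0=\{0,1\}\times\{\delta\}$, and $A$ is constant. The model also includes all DMCs, all finite correlated sources, and channels whose output a cheating Alice can partly overhear.

**Contributions:**

- We determine the commitment capacity of every general REC. We prove a strong converse for fully interactive protocols and find the exact range of errors in which it holds (Theorem 1).
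- For REC$[\gamma,\delta]$, we determine the optimal rate as a function of the soundness and concealment exponents, on an explicit range and at fixed binding error (Theorem 2). Formula (1) is its limit as both exponents tend to zero.
- For REC$[\gamma,\delta]$ with $\gamma<\delta$ and fixed security parameters, we determine the optimal string length to within $O(\sqrt n)$. For $\gamma=\delta$ we determine the order of the back-off from capacity (Theorem 3).

**Organization of paper:** Sections II and III fix the notation and the problem. Section IV states the results. Sections V and VI prove the converse and achievability parts. Section VII concludes, and the appendices contain supporting proofs.

## II. Notation and Preliminaries

Boldface letters denote vectors of length $n$, and $d_H$ is the Hamming distance. We write $\log$ for the binary logarithm and $\ln$ for the natural one. For $p,q\in[0,1]$, $H(p)$ is the binary entropy, $d(p\|q)$ is the binary relative entropy, and $p*q:=p(1-q)+q(1-p)$. We put
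$$\kappa(\beta):=\frac{\beta-\gamma}{1-2\gamma},$$
so that $\kappa(\beta)*\gamma=\beta$ and $\kappa(\delta)=\kappa<\delta$. An expression such as $P(X|V)$ denotes the conditional probability evaluated at the random pair $(X,V)$.

A random function into $\{0,1\}^m$ is *2-universal* if any two distinct inputs collide with probability at most $2^{-m}$. It is *$n$-wise independent* if its values at any $n$ distinct inputs are independent and uniform.

We use two standard facts, both proved in Appendix A. The first is Fano's inequality for lists. The second is a form of privacy amplification [12], [13].

**Lemma 1.** Let $C$ be uniform on $\{0,1\}^k$ with $I(C;V)\le\epsilon_c$. If lists $\mathcal L(v)$ of size at most $2^\ell$ satisfy $\mathbb P(C\in\mathcal L(V))\ge p>0$, then
$$k\le \ell+\log(e/p)+\epsilon_c/p .$$

**Lemma 2.** Let $\mathrm{Ext}$ be 2-universal with $k$ output bits. Let $C\in\{0,1\}^k$, $\mathrm{Ext}$ and $(X,V)$ be mutually independent. Then
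$$I\big(C;V,\mathrm{Ext},C\oplus \mathrm{Ext}(X)\big)\le \mathbb E\log\big(1+2^kP(X|V)\big).$$

## III. System Model and Problem Description

Alice holds a uniform string $C\in\{0,1\}^k$. She and Bob have independent, finitely valued private randomness $K_A$ and $K_B$. For an honest Alice, let
$$X_i:=(S_i,A_i)\in\mathcal X:=\mathcal S_0\times\mathcal A$$
be her mode and observation at use $i$. For the binary REC, $X_i$ is simply her input bit.

**Definition 3 ($(n,k)$-commitment protocol).**

(a) *Commit phase.* The channel is used $n$ times. Before, between and after these uses, the parties exchange finitely many messages over a noiseless two-way link. Each message and each mode may depend on everything its sender has seen. With $M$ denoting the transcript, the final views are $V_A=(C,K_A,\mathbf X,M)$ and $V_B=(K_B,\mathbf Y,M)$.

(b) *Reveal phase.* Alice announces an opening $(C,O)$, where $O$ is a function of $V_A$. Bob computes a test $T(C,O,V_B)\in\{0,1\}$ and accepts if it equals 1.

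As in [1], our protocols use $O=\mathbf X$. Our converses allow any $O$. The security criteria are those of [1], [7].

**Definition 4 ($\epsilon_s$-sound).** When both parties are honest, Bob rejects with probability at most $\epsilon_s$ for every value of $C$.

**Definition 5 ($\epsilon_c$-concealing).** When Alice is honest, $I(C;V_B)\le\epsilon_c$ for every strategy of Bob.

**Definition 6 ($\epsilon_b$-binding).** Let Bob be honest. Let Alice follow any strategy and then compute two openings $(c,o)$ and $(c',o')$ from her view. The probability that $c\ne c'$ and both pass the test is at most $\epsilon_b$.

Here $\epsilon_s,\epsilon_b\in[0,1]$ and $\epsilon_c\ge0$. Let $k^*(n,\epsilon_s,\epsilon_c,\epsilon_b)$ be the supremum of $k$ over protocols meeting all three criteria. A rate $R$ is *achievable* if, for every $\epsilon>0$, we have $k^*(n,\epsilon,\epsilon,\epsilon)\ge nR$ for all large $n$. The *commitment capacity* is the supremum of achievable rates.

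## IV. Our Main Results

For a distribution $\pi$ on $\mathcal S_0$, let $J_\pi((s,a),y):=\pi(s)W_s(a,y)$ be the honest law of $(X,Y)$. A *simulation* of a law $J$ on $\mathcal X\times\mathcal Y$ is a triple $(X,Q,Y)$ such that:

1. $Q=(S',A')$, where $S'$ has finite support in $\mathcal S$ and $(A',Y)\sim W_{S'}$ given $S'$;
2. $X\leftrightarrow Q\leftrightarrow Y$ is a Markov chain;
3. $(X,Y)\sim J$.

Thus $Q$ is what a cheating Alice really holds, and $X$ is what she pretends to hold. Let $\Gamma(J)$ be the maximum of $H(X|Q)$ over simulations of $J$. Every $J_\pi$ has the simulation $Q=X$, and the maximum is attained (Appendix C).

**Theorem 1 (General REC commitment capacity).** The commitment capacity of a general REC is
$$\mathbb C=\sup_\pi\big[H(X|Y)-\Gamma(J_\pi)\big]=\sup_\pi\ \min_{\text{simulations of }J_\pi}I(X;Q|Y).\tag{2}$$
More precisely, let $\omega:=(1-\epsilon_s)^2-\epsilon_b$.

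(i) Every rate below $\mathbb C$ is achievable with all three security parameters exponentially small in $n$.

(ii) If $\omega>0$, then for a constant $K$ depending only on $|\mathcal X|$,
$$k^*(n,\epsilon_s,\epsilon_c,\epsilon_b)\le n\mathbb C+\frac{Kn^{2/3}+2\epsilon_c}{\omega}.$$

(iii) If $\omega\le0$, then $k^*=\infty$.

The two expressions in (2) agree by the Markov chain. For (iii), let Bob privately mark each string independently with probability $1-\epsilon_s$ and accept exactly the marked strings. This protocol has no communication in the commit phase, and its binding error is $(1-\epsilon_s)^2$.

For additive noise the outer optimization disappears.

**Corollary 1.** Suppose the channel adds noise to an input in a finite abelian group and gives Alice no observation. Let the honest noise law be $w$, and let a dishonest Alice choose from a compact family $\{w_z\}$ containing $w$. Then
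$$\mathbb C=H(w)-\sup H(N'|Z).$$
The supremum is over finitely supported triples $(Z,N',N'')$ such that $N'+N''\sim w$ and, given $Z$, the variable $N''$ has law $w_Z$ and is independent of $N'$.

Appendix E proves the corollary and recovers (1) from it.

**Remark 1 (Mixing can help the cheater).** Over the binary REC, Alice's best choice is always the crossover probability $\gamma$. In general, no single noise law is best. Take two parallel BSC($\delta$)s, and let Alice lower either crossover probability to $\gamma<\delta$, but not both at once. If only one of these options is available, the capacity is $2H(\delta)-H(\kappa)$. With both available it is strictly smaller (Appendix E).

The next two theorems sharpen (1) for the binary channel itself.

**Theorem 2 (Rate versus exponents).** Consider REC$[\gamma,\delta]$ and fix $\epsilon_b\in(0,1)$. Let $E_s=d(\delta_+\|\delta)$ and $E_c=d(\delta_-\|\delta)$, where $\delta_-<\delta<\delta_+<1/2$ and
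$$\delta_-\ge\max\Big\{\kappa(\delta_+),\ \frac{\delta^2}{\delta^2+(1-\delta)^2}\Big\}.\tag{3}$$
Then
$$\lim_{n\to\infty}\frac1n\,k^*\big(n,2^{-nE_s},2^{-nE_c},\epsilon_b\big)=H(\delta_-)+E_c-H\Big(\frac{\delta_+-\gamma}{1-2\gamma}\Big).$$

Condition (3) holds whenever $E_s$ and $E_c$ are small enough. Its second term corresponds to the critical rate in privacy amplification [13], [14].

**Theorem 3 (Second-order term).** Consider REC$[\gamma,\delta]$. Fix $\epsilon_s,\epsilon_c,\epsilon_b>0$ with $\epsilon_b<(1-\epsilon_s)^2$, and let $\sigma:=\sqrt{\delta(1-\delta)}\,\log\frac{1-\delta}{\delta}$.

(a) If $\gamma<\delta$, then $k^*=n\big(H(\delta)-H(\kappa)\big)-\sigma\sqrt{n\ln n}+O(\sqrt n)$.

(b) If $\gamma=\delta$, then $k^*=nH(\delta)-\Theta(\sqrt n\,\log n)$.

**Remark 2 (Interaction).** The converse in [1, Sec. V] uses a Markov chain from a variable containing the transcript, through the channel input, to the outputs. That chain can fail when Bob's messages depend on what he received. Our proofs do not use it, and they do not rely on (1).

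## V. Converse

We follow the broad plan of [1], [3], [7]: bindingness forces certain data to determine $C$, while concealment prevents Bob's view from doing so. Resampling Alice's view is a familiar attack (cf. [6]). The comparison with a conditionally independent law follows [5], [15]. The additional ingredients are an adaptive choice of simulation, a sampling device that gives concentration, and, in the binary case, a coupling of attacks by both parties.

### A. From bindingness to a short list

Consider a joint law of $(V_A,U,V_B)$, where $V_A$ ranges over views of the honest program. Call it *realizable* if:

- $V_A\leftrightarrow U\leftrightarrow V_B$ is a Markov chain; and
- a dishonest Alice, facing an honest Bob, can produce a record $U$ such that $(U,V_B)$ has the given law.

The next two lemmas are proved in Appendix B.

**Lemma 3.** Suppose a protocol is $\epsilon_b$-binding. If, under a realizable law, the opening computed from $V_A$ is rejected with probability at most $\epsilon\le1$, then some function $\hat c$ satisfies
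$$\mathbb P\big(C=\hat c(U,V_B)\big)\ge(1-\epsilon)^2-\epsilon_b .$$

**Lemma 4.** Let $C$ be a function of $V_A$, and suppose $\mathbb P(C=\hat c(\Xi,V))\ge\omega>0$. Let $R(\xi|v)\ge0$ satisfy $\sum_\xi R(\xi|v)\le1$, and set
$$\Lambda:=\log\frac{P(\Xi|V_A,V)}{R(\Xi|V)} .$$
If $\mathbb P(\Lambda>\lambda)\le\omega/4$, there are lists $\mathcal L(v)$ of size at most $2^{\lambda+2}/\omega$ with $\mathbb P(C\in\mathcal L(V))\ge\omega/2$.

### B. Proof of Theorem 1(ii)

**Alice's strategy:** A simulation generates $X$ *after* the observation $A'$, whereas the honest program chooses its mode *before* the channel is used. Alice therefore cannot in general run the honest program and add noise to its choices. Instead, she postpones sampling the honest view until the end.

We first define a joint law. Put $\theta:=n^{-1/3}$. Run the honest protocol, and attach to each use an extra variable $\Xi_i=(Q_i,\tilde X_i)$ that neither program sees. Let $U_i$ consist of $\Xi_1,\dots,\Xi_{i-1}$ and the transcript before use $i$. Generate $\Xi_i$ as follows.

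- Let $\pi_i$ be the conditional law of $S_i$ given $U_i$. Let $P_i$ be the law of an optimal simulation of $J_{\pi_i}$, chosen as a function of $U_i$. Its value $I_i:=I(X;Q|Y)$ is at most $\mathbb C$.
- Draw $Q_i\sim P_i(\cdot|X_i,Y_i)$.
- Draw a fresh $B_i\sim\text{Bernoulli}(\theta)$. Set $\tilde X_i=X_i$ if $B_i=1$, and $\tilde X_i=\perp$ otherwise. Denote this erasure channel by $\phi(\tilde x|x)$.

Let $\Xi:=(\Xi_1,\dots,\Xi_n)$ and $U:=(M,\Xi)$. By construction, $(V_A,V_B)$ has the honest law.

**Lemma 5.** This law is realizable. Moreover, given $U_i$ and Bob's view before use $i$, the triple $(X_i,Q_i,Y_i)$ has law $P_i$.

*Proof.* We show by induction over the steps of the protocol that the current views $v_A,v_B$ are independent given the current record $u$, and that Alice can maintain $u$. Initially the views are independent.

A message from Alice multiplies the joint law by an indicator involving only $v_A$ and the new record. This preserves conditional independence. The law of the message given $(u,v_B)$ depends only on $u$, so the dishonest Alice can sample it. A message from Bob preserves conditional independence in the same way.

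At use $i$, write $x=(s,a)$, and let $s(v_A)$ be the mode chosen by the honest program. Then
$$\begin{aligned}
P(v_A,x,q,y,\tilde x\,|\,u,v_B)
&\overset{(a)}=P(v_A|u)\,\mathbf 1\{s(v_A)=s\}\,W_s(a,y)\,P_i(q|x,y)\,\phi(\tilde x|x)\\
&\overset{(b)}=P(v_A|u,S_i=s)\,P_i(x,q,y)\,\phi(\tilde x|x)\\
&\overset{(c)}=\big[P(v_A|u,S_i=s)\,P_i(x|q)\,\phi(\tilde x|x)\big]\,P_i(q,y),
\end{aligned}$$
where

(a) uses the induction hypothesis;

(b) uses $\pi_i(s)W_s(a,y)=P_i(x,y)$;

(c) uses the Markov chain of the simulation.

Summing (b) over $v_A$ and $\tilde x$ proves the second assertion. The bracket in (c) involves neither $v_B$ nor $y$, so the new views are independent given $(u,q,\tilde x)$.

To perform this step, Alice selects a mode from the $S'$-marginal of $P_i$ and receives her observation. This produces $(Q_i,Y_i)\sim P_i(q,y)$. She then draws $\tilde X_i$ from $\sum_xP_i(x|Q_i)\phi(\cdot|x)$. ∎

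By Lemma 3, $C$ can be guessed from $(\Xi,V_B)$ with probability at least $\omega$. The honest programs ignore $\Xi$, so
$$P(\Xi|V_A,V_B)=\prod_iP_i(Q_i|X_i,Y_i)\,\phi(\tilde X_i|X_i).$$
In Lemma 4, take $V=V_B$ and
$$R(\Xi|V_B):=\prod_iP_i(Q_i|Y_i)\,\bar\phi(\tilde X_i),$$
where $\bar\phi(\perp)=1-\theta$ and $\bar\phi(x)=\theta/|\mathcal X|$. Undefined factors are set to zero. This choice is admissible because $P_i$ depends only on $M$ and $\Xi_1,\dots,\Xi_{i-1}$. Bayes' rule and the Markov chain give
$$\Lambda=\sum_i\iota_i+\log|\mathcal X|\sum_iB_i,\qquad \iota_i:=\log\frac{P_i(X_i|Q_i)}{P_i(X_i|Y_i)} .$$

The sum of the $\iota_i-I_i$ need not be a martingale, since the record does not contain all of the $X_i$. The samples $\tilde X_i$ overcome this difficulty.

**Lemma 6.** $\mathbb E(\Lambda-n\mathbb C)^+\le K'n^{2/3}$, where $K'>0$ depends only on $|\mathcal X|$.

*Proof.* The variables $-\log P_i(X_i|Q_i)$ and $-\log P_i(X_i|Y_i)$ are nonnegative, and each exceeds $t$ with probability at most $|\mathcal X|2^{-t}$. Hence $\mathbb E\iota_i^2\le v$ for some $v>0$ depending only on $|\mathcal X|$. Write
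$$\iota_i-I_i=\Big(1-\frac{B_i}\theta\Big)\iota_i+\Big(\frac{B_i\iota_i}\theta-I_i\Big).$$

The first terms are martingale differences for the full history, because $B_i$ is drawn independently after $\iota_i$ is fixed.

The second terms are martingale differences for the history of the record and Bob's view. Indeed, $B_i\iota_i$ is a function of $(U_i,\Xi_i,Y_i)$, and its conditional mean is $\theta I_i$ by Lemma 5.

Each term has second moment at most $v/\theta$. Orthogonality within each of the two sequences gives
$$\mathbb E(\Lambda-n\mathbb C)^+\le2\sqrt{nv/\theta}+n\theta\log|\mathcal X|=\big(2\sqrt v+\log|\mathcal X|\big)n^{2/3}.\qquad∎$$

By Markov's inequality, Lemma 4 applies with $\lambda=n\mathbb C+4K'n^{2/3}/\omega$. Since $(C,V_B)$ has the honest law, Lemma 1 with $p=\omega/2$ yields
$$k\le n\mathbb C+\frac{4K'n^{2/3}}\omega+\log\frac{8e}{\omega^2}+\frac{2\epsilon_c}\omega .$$
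The logarithm is $O(1/\omega)$, which proves Theorem 1(ii).

### C. A finite-length bound for the binary REC

Fix the parties' programs, and let $\mathbb P_\alpha$ be the law of their execution over a BSC($\alpha$). The log-likelihood ratio $\Delta$ of $\mathbb P_\alpha$ to $\mathbb P_\delta$ depends only on the noise. Under $\mathbb P_\alpha$, it is a sum of $n$ i.i.d. terms of mean $d(\alpha\|\delta)$ and variance at most $L_\alpha^2/4$, where
$$L_\alpha:=\Big|\log\frac{\delta(1-\alpha)}{\alpha(1-\delta)}\Big|.$$
For every event $\mathcal E$ and every $t$,
$$\mathbb P_\alpha(\mathcal E)\le\mathbb P_\alpha(\Delta>t)+2^t\,\mathbb P_\delta(\mathcal E).\tag{4}$$

**Proposition 1.** Consider an $\epsilon_c$-concealing, $\epsilon_b$-binding protocol over REC$[\gamma,\delta]$. Let $\alpha>0$ and $\kappa(\beta)\le\alpha\le\delta\le\beta<1/2$. Let $\epsilon'$ be the rejection probability when the honest programs run over a BSC($\beta$). If $0<\omega\le(1-\epsilon')^2-\epsilon_b$, then
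$$k\le n\big[H(\alpha)-H(\kappa(\beta))\big]+K_0\sqrt{n/\omega}+\log\frac1p+\frac{\epsilon_c}p,\tag{5}$$
where $K_0$ is an absolute constant and
$$p:=\frac\omega4\,2^{-nd(\alpha\|\delta)-L_\alpha\sqrt{n/\omega}}.$$

*Proof.* Choose $\mu,\nu\in[0,1/2)$ with $\kappa(\beta)*\mu=\alpha$ and $\alpha*\nu=\beta$. Then $\mu*\nu=\gamma$. Run the honest programs over the cascade
$$X_i\xrightarrow{\ \mathrm{BSC}(\kappa(\beta))\ }Q_i\xrightarrow{\ \mathrm{BSC}(\mu)\ }Z_i\xrightarrow{\ \mathrm{BSC}(\nu)\ }Y_i .$$
We read this experiment in two ways.

*As an attack by Alice.* She applies the first BSC herself and sets the REC to $\gamma$. Put $U=(M,\mathbf Q)$. The joint law of $(V_A,U,V_B)$ is a function of $(V_A,U)$ times a function of $(U,V_B)$, so it is realizable. By Lemma 3, $C$ can be guessed from $(\mathbf Q,V_B)$ with probability at least $\omega$.

Write $b_\alpha$ for the transition law of a BSC($\alpha$). Apply Lemma 4 with $\Xi=\mathbf Q$, $V=(V_B,\mathbf Z)$ and $R=\prod_ib_\mu(Q_i|Z_i)$. Since
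$$P(\mathbf Q|V_A,V)=\prod_i\frac{b_{\kappa(\beta)}(Q_i|X_i)\,b_\mu(Z_i|Q_i)}{b_\alpha(Z_i|X_i)},$$
we have
$$\Lambda=\sum_i\log\frac{b_{\kappa(\beta)}(Q_i|X_i)}{b_\alpha(Z_i|X_i)} .$$
These terms depend only on the noise. They are i.i.d., with mean $H(\alpha)-H(\kappa(\beta))$ and variance bounded by an absolute constant. Chebyshev's inequality and Lemma 4 give lists with
$$\log|\mathcal L(v)|\le n\big[H(\alpha)-H(\kappa(\beta))\big]+O(\sqrt{n/\omega}),\qquad\mathbb P(C\in\mathcal L(V))\ge\omega/2 .$$

*As an attack by Bob.* The variable $V$ is the view of a Bob who receives $\mathbf Z$ over a BSC($\alpha$) and applies the last BSC himself. Let him use this strategy against an honest Alice over the true BSC($\delta$). By (4) with $t=nd(\alpha\|\delta)+L_\alpha\sqrt{n/\omega}$ and Chebyshev's inequality, his list contains $C$ with probability at least $p$. Lemma 1 now gives (5). ∎

**Converse of Theorem 2.** Fix $\alpha\in(\delta_-,\delta)$ and $\beta\in(\delta,\delta_+)$. Then $\kappa(\beta)\le\alpha$ by (3). Since $d(\beta\|\delta)<E_s$, inequality (4) for $\mathbb P_\beta$ shows that $\epsilon'\to0$. We may therefore take $\omega=(1-\epsilon_b)/2$. Since $d(\alpha\|\delta)<E_c$, we also have $\epsilon_c/p\to0$. Hence
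$$\limsup_n k^*/n\le H(\alpha)+d(\alpha\|\delta)-H(\kappa(\beta)).$$
Let $\alpha\to\delta_-$ and $\beta\to\delta_+$.

**Converse of Theorem 3(a).** Take $\beta=\delta$, $\omega=(1-\epsilon_s)^2-\epsilon_b$, and
$$\alpha=\delta-x\sqrt{\delta(1-\delta)/n},\qquad 0\le x\le\sqrt{\ln n}.$$
Taylor expansion gives $\ln(1/p)\le x^2/2+K_1x+O(1)$ uniformly in this range, for a constant $K_1>0$. The choice $x=\sqrt{\ln n}-K_1$ makes $1/p=O(\sqrt n)$. By concavity, $nH(\alpha)\le nH(\delta)-x\sigma\sqrt n$. Substituting in (5) gives the claim.

**Converse of Theorem 3(b).** Take $\alpha=\delta$ and $\beta=\delta+c/\sqrt n$. Pinsker's inequality gives $\epsilon'\le\epsilon_s+O(c)$. For a small constant $c>0$, we can thus take $\omega$ and $p$ to be positive constants. Since $\gamma=\delta$, we have $\kappa(\beta)=\Theta(n^{-1/2})$ and $nH(\kappa(\beta))=\Theta(\sqrt n\log n)$. The claim follows from (5).

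## VI. Achievability

We use the hash-and-extract scheme of [6], with the two-stage hashing used in [1], [7]. For Theorem 1, Bob tests an additive score, as in [11], and we obtain the optimal score by convex duality. For Theorems 2 and 3, we also restrict the hash functions that a dishonest Bob can choose.

### A. The protocol

The parameters are a distribution $\pi$, a test set $\mathcal T\subseteq\mathcal X^n\times\mathcal Y^n$, and integers $m,m'$.

*Commit phase:*

(C1) Alice uses the channel $n$ times with i.i.d. modes of law $\pi$. She obtains $\mathbf X$ and Bob obtains $\mathbf Y$.

(C2) Bob sends an $n$-wise independent function $G_1:\mathcal X^n\to\{0,1\}^m$. Alice returns $G_1(\mathbf X)$.

(C3) Bob sends a 2-universal function $G_2:\mathcal X^n\to\{0,1\}^{m'}$. Alice returns $G_2(\mathbf X)$.

(C4) Alice draws a 2-universal function $\mathrm{Ext}:\mathcal X^n\to\{0,1\}^k$. She sends $\mathrm{Ext}$ and $C\oplus\mathrm{Ext}(\mathbf X)$.

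If Bob sends a function outside the prescribed family, Alice substitutes a fixed member of that family.

*Reveal phase:*

(R1) Alice announces $(c,\mathbf x)$.

(R2) Bob accepts if $(\mathbf x,\mathbf Y)\in\mathcal T$ and $(c,\mathbf x)$ agrees with her messages in (C2)–(C4).

**Lemma 7.** Suppose Alice's view after (C1) determines a set $\mathcal D\subseteq\mathcal X^n$ of *candidates* with the following properties.

- For each $\mathbf x\notin\mathcal D$, the probability of $(\mathbf x,\mathbf Y)\in\mathcal T$ given that view is at most $\epsilon_1$.
- Except with probability $\epsilon_2$, fewer than $n$ candidates share any one value of $G_1$.

Then she violates bindingness with probability at most $\epsilon_1+\epsilon_2+n^22^{-m'}$.

*Proof.* The function $G_2$ is drawn after her first answer. So, except with probability $\epsilon_2+n^22^{-m'}$, at most one candidate agrees with both answers. Two accepted openings with $c\ne c'$ use different vectors. One of these is then outside $\mathcal D$, and her view identifies the first such vector. Bob's messages do not depend on $\mathbf Y$, so this vector passes the test with probability at most $\epsilon_1$. ∎

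If $|\mathcal D|\le2^m$, the probability that some $n$ candidates share a value of $G_1$ is at most
$$\binom{2^m}n2^{-m(n-1)}\le\frac{2^m}{n!}.\tag{6}$$

### B. Proof of Theorem 1(i)

For $f:\mathcal X\times\mathcal Y\to\mathbb R$ and $q=(s,a)$ with $W_s(a)>0$, define
$$f_q(x):=\sum_yW_s(y|a)f(x,y),\qquad\psi(q):=\log\sum_x2^{f_q(x)} .$$

**Lemma 8.** For every $\pi$ and $\eta>0$ there is an $f$ such that $r:=-\mathbb E_{J_\pi}f(X,Y)$ lies in $[0,\Gamma(J_\pi)+\eta]$ and
$$\sum_aW_s(a)\,\psi(s,a)\le0\qquad\text{for every }s\in\mathcal S.\tag{7}$$

The proof is in Appendix C. Fix $\pi$, $\eta$ and this $f$. Choose
$$\mathcal T=\Big\{(\mathbf x,\mathbf y):\sum_if(x_i,y_i)\ge-n(r+\eta)\Big\},\qquad m=\lceil n(r+3\eta)\rceil,\qquad m'=\lceil n\eta\rceil,$$
and
$$k=\lfloor n(H(X|Y)-3\eta)\rfloor-m-m'\ \ge\ n\big(H(X|Y)-\Gamma(J_\pi)-8\eta\big)-3 .$$

*Soundness.* The honest scores $f(X_i,Y_i)$ are i.i.d. and bounded, with mean $-r$. By Hoeffding's inequality, Bob rejects with probability $2^{-\Omega(n)}$.

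*Concealment.* Fix Bob's strategy, and let $V'$ be his view before (C4). Given $(K_B,\mathbf Y)$, the pair $\Theta$ of Alice's answers is a function of $\mathbf X$ with at most $2^{m+m'}$ values. Hence
$$P(\mathbf X|V')=\frac{P(\mathbf X|\mathbf Y)}{P(\Theta|K_B,\mathbf Y)} .\tag{8}$$
The denominator is below $2^{-m-m'-n\eta}$ with probability at most $2^{-n\eta}$. The numerator exceeds $2^{-n(H(X|Y)-\eta)}$ with probability $2^{-\Omega(n)}$. Lemma 2 gives
$$I(C;V_B)\le\log(1+2^{-n\eta})+(k+1)2^{-\Omega(n)}=2^{-\Omega(n)} .$$

*Bindingness.* Let $Q_i$ be a dishonest Alice's mode and observation at use $i$. Each mode depends only on her private data and earlier observations. Given her view after (C1), the $Y_i$ are therefore independent, and $Y_i$ has law $W_s(\cdot|a)$ when $Q_i=(s,a)$. Define
$$\mathcal D:=\Big\{\mathbf x:\sum_if_{Q_i}(x_i)\ge-n(r+2\eta)\Big\}.$$
Hoeffding's inequality gives $\epsilon_1=2^{-\Omega(n)}$. Moreover,
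$$|\mathcal D|\le\sum_{\mathbf x}2^{\,n(r+2\eta)+\sum_if_{Q_i}(x_i)}=2^{\,n(r+2\eta)+\sum_i\psi(Q_i)} .$$
The $\psi(Q_i)$ are uniformly bounded. By (7), their conditional means given the past are nonpositive. Azuma's inequality gives $\sum_i\psi(Q_i)\le n\eta$, and hence $|\mathcal D|\le2^m$, except with probability $2^{-\Omega(n)}$. By (6) and Lemma 7, the binding error is $2^{-\Omega(n)}$.

All these bounds are uniform over strategies. As $\pi$ and $\eta$ are arbitrary, Theorem 1(i) follows.

### C. Achievability in Theorems 2 and 3

The finer results need a lower bound on the denominator in (8) that holds for every outcome. We obtain it by fixing $G_1$ in advance and making $G_2$ linear. Let $\mathbf X$ be uniform on $\{0,1\}^n$, and let $m'=\lceil3\log n\rceil$.

**Lemma 9.** Fix $\rho_0\in(0,\delta)$. For all large $n$ and all $\rho\in(0,\rho_0]$, with $m=\lceil nH(\rho)\rceil$, there is a function $g:\{0,1\}^n\to\{0,1\}^m$ such that:

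(i) in every Hamming ball of radius $n\rho$, fewer than $n$ points share any one value of $g$;

(ii) for all $\mathbf y$ and $h$, and every nonempty affine subspace $\Sigma$ of codimension at most $m'$,
$$\mathbb P\big(\mathbf X\in\Sigma,\ g(\mathbf X)=h\ \big|\ \mathbf Y=\mathbf y\big)\ge\delta^{m'}2^{-m-2},$$
where $\mathbf Y$ is the output of the BSC($\delta$).

The proof is in Appendix D. Use $G_1=g$, a uniformly random linear map $G_2$, and the test $d_H(\mathbf x,\mathbf Y)\le n\tau$. Set
$$\rho=\kappa(\tau+c/\sqrt n),\qquad\text{where } c>0 \text{ and } e^{-2c^2}\le\epsilon_b/2 .$$
In both applications below, $\rho$ converges to a limit smaller than $\delta$, so Lemma 9 applies.

*Soundness.* The error is $\mathbb P(\mathrm{Binomial}(n,\delta)>n\tau)$.

*Bindingness.* We may assume Alice always chooses crossover probability $\gamma$, since she can add any further noise herself. Let $\mathcal D$ be the ball of radius $n\rho$ around her actual input. A vector outside $\mathcal D$ has expected distance from $\mathbf Y$ greater than $n(\rho*\gamma)=n\tau+c\sqrt n$. By Hoeffding's inequality and Lemmas 7 and 9(i), the binding error is at most $e^{-2c^2}+1/n$. This is at most $\epsilon_b$ for large $n$.

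*Concealment.* Given $K_B$ and $\mathbf Y$, each possible view $V'$ specifies $g(\mathbf X)$ and an affine subspace of codimension at most $m'$ containing $\mathbf X$. This remains true however Bob chooses $G_2$. By Lemma 9(ii) and (8),
$$2^kP(\mathbf X|V')\le2^jP(\mathbf X|\mathbf Y),\qquad j:=k+m+2+m'\log(1/\delta).$$
For $t\in(0,1]$ and $z\ge0$ we have $\ln(1+z)\le z^t/t$. Lemma 2 therefore gives
$$I(C;V_B)\le\frac{2^{tj}}{t\ln2}\,\big(\delta^{1+t}+(1-\delta)^{1+t}\big)^n .\tag{9}$$

**Achievability in Theorem 2.** Take $\tau=\delta_+$. The Chernoff bound gives soundness error at most $2^{-nE_s}$. By (3), some $t\in(0,1]$ satisfies
$$\delta_-=\frac{\delta^{1+t}}{\delta^{1+t}+(1-\delta)^{1+t}} .$$
Substituting this into $E_c=d(\delta_-\|\delta)$ gives
$$\log\big(\delta^{1+t}+(1-\delta)^{1+t}\big)=-t\big(H(\delta_-)+E_c\big)-E_c .$$
Thus (9) is at most $2^{-nE_c}$ once $j\le n(H(\delta_-)+E_c)+t^{-1}\log(t\ln2)$. Since $m=nH(\kappa(\delta_+))+O(\sqrt n)$, the stated rate is achieved.

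**Achievability in Theorem 3.** Take $\tau=\delta+c'/\sqrt n$, where $c'>0$ and $e^{-2c'^2}\le\epsilon_s$. Hoeffding's inequality gives soundness. With $u=t\ln2$, Taylor expansion turns the right side of (9) into
$$u^{-1}\exp\Big(u\big(j-nH(\delta)\big)+\tfrac12nu^2\sigma^2+O(nu^3)\Big).$$
Choose $u=\sqrt{\ln n}/(\sigma\sqrt n)$ and the largest $k$ for which $j\le nH(\delta)-\sigma\sqrt{n\ln n}$. The leakage is then $O(1/\sqrt{\ln n})$, which is below $\epsilon_c$ for large $n$, and
$$k=nH(\delta)-\sigma\sqrt{n\ln n}-m-O(\log n).$$
If $\gamma<\delta$, then $\kappa>0$ and $m=nH(\kappa)+O(\sqrt n)$. If $\gamma=\delta$, then $\rho=O(n^{-1/2})$ and $m=O(\sqrt n\log n)$. This proves both parts.

## VII. Concluding Remarks and Discussion

For a given honest mode distribution, elasticity on the committer's side has an exact price. It is the largest entropy that a cheating Alice can leave undecided while reproducing the honest statistics. Interaction cannot reduce this price, and neither can fixed errors below the threshold of Theorem 1.

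Several questions remain. We do not claim that the $n^{2/3}$ term in Theorem 1 is tight. Theorem 2 covers neither exponents outside (3) nor a prescribed binding exponent. The function in Lemma 9 is not explicit. Finally, our results do not address channels that a dishonest receiver can also alter.

## Appendix

### A. Proofs of Lemmas 1 and 2

For Lemma 1, let $p'\ge p$ be the probability that $C\in\mathcal L(V)$. Then
$$H(C|V)\le H(p')+p'\ell+(1-p')k .$$
Since $H(p')\le p'\log(e/p')$, we obtain $\epsilon_c\ge p'\big(k-\ell-\log(e/p')\big)$. Rearrange and use $p'\ge p$.

For Lemma 2, the mutual information is at most
$$k-H(\mathrm{Ext}(X)|V,\mathrm{Ext})=\mathbb E\log\Big(2^k\sum_{x'}P(x'|V)\,\mathbf 1\{\mathrm{Ext}(x')=\mathrm{Ext}(X)\}\Big).$$
Apply Jensen's inequality to the average over $\mathrm{Ext}$. Inside the logarithm, the term $x'=X$ contributes $2^kP(X|V)$. The other terms contribute at most 1 in total. ∎

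### B. Proofs of Lemmas 3 and 4

For Lemma 3, let Alice produce $U$, draw two independent views from $P(\cdot|U)$, and output their openings. By the Markov chain, these views are i.i.d. with law $P(\cdot|U,V_B)$ given $(U,V_B)$. Let
$$p_c:=\mathbb P(C=c,\ T=1\,|\,U,V_B).$$
Bindingness gives
$$\epsilon_b\ge\mathbb E\Big[\Big(\sum_cp_c\Big)^2-\sum_cp_c^2\Big]\ge(1-\epsilon)^2-\mathbb E\max_cp_c ,$$
by Jensen's inequality and $\sum_cp_c\le1$. Take $\hat c$ to maximize $p_c$.

For Lemma 4, define
$$r(c|v):=\sum_\xi R(\xi|v)\,\mathbf 1\{\hat c(\xi,v)=c\},\qquad\mathcal L(v):=\{c:r(c|v)\ge\omega2^{-\lambda-2}\}.$$
The size bound follows from $\sum_cr(c|v)\le1$. Also,
$$\mathbb P\big(C=\hat c(\Xi,V),\ \Lambda\le\lambda,\ C\notin\mathcal L(V)\big)\le2^\lambda\,\mathbb E\big[r(C|V)\mathbf 1\{C\notin\mathcal L(V)\}\big]\le\omega/4 .$$
Hence $\mathbb P(C\in\mathcal L(V))\ge\omega-\omega/4-\omega/4$. ∎

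### C. Proof of Lemma 8

Choose a mode $s$, draw $(A,Y)\sim W_s$, and generate $X$ from $A$ by any kernel. Let $\mathcal K$ be the set of resulting pairs $(P_{XY},H(X|A))$. It is a compact subset of a finite-dimensional space, so its convex hull is compact.

Every simulation of $J$ gives the point $(J,H(X|Q))$ of this hull. Conversely, a point $(J,h)$ of the hull is a finite mixture of points of $\mathcal K$. Averaging the kernels that belong to the same mode gives a simulation of $J$, and $H(X|Q)\ge h$ by concavity of entropy. Therefore
$$\Gamma(J)=\max\{h:(J,h)\in\operatorname{conv}\mathcal K\}.$$

Set $\Gamma=-\infty$ where no simulation exists. Then $\Gamma$ is proper, concave and upper semicontinuous. Such a function is the pointwise infimum of its affine majorants [16, Thm. 12.1]. On probability distributions, every affine function has the form $J\mapsto-\mathbb E_Jf$. So there is an $f$ with $\Gamma(J)\le-\mathbb E_Jf$ for all $J$, and with
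$$0\le\Gamma(J_\pi)\le r\le\Gamma(J_\pi)+\eta .$$

In particular, $H(X|A)+\mathbb Ef(X,Y)\le0$ for every mode and kernel. For the kernel $P(x|a)=2^{f_{(s,a)}(x)-\psi(s,a)}$, the left side equals $\sum_aW_s(a)\psi(s,a)$. This proves (7). ∎

### D. Proof of Lemma 9

Choose $g$ uniformly at random. Each ball has at most $2^{nH(\rho)}\le2^m$ points. By (6), property (i) fails with probability at most $2^{n+m}/n!\to0$.

For (ii), fix $(\mathbf y,h,\Sigma)$. Membership in $\Sigma$ prescribes at most $m'$ coordinates as functions of the others. Hence $P(\Sigma|\mathbf y)\ge\delta^{m'}=n^{-O(1)}$.

Put $\zeta=(H(\delta)-H(\rho_0))/2$ and $b=2^{-n(H(\delta)-\zeta)}$. By Hoeffding's inequality, the vectors with $P(\mathbf x|\mathbf y)>b$ have total mass $2^{-\Omega(n)}$. Removing them from $\Sigma$ leaves a set $\Sigma'$ of mass at least $\delta^{m'}/2$.

The sum
$$\sum_{\mathbf x\in\Sigma'}P(\mathbf x|\mathbf y)\,\mathbf 1\{g(\mathbf x)=h\}$$
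has independent terms in $[0,b]$ and mean $\bar\mu\ge\delta^{m'}2^{-m-1}$. By the Chernoff bound, it falls below $\bar\mu/2$ with probability at most
$$e^{-\bar\mu/(8b)}\le\exp\big(-\delta^{m'}2^{n\zeta-5}\big).$$
There are only $2^{O(n\log n)}$ triples $(\mathbf y,h,\Sigma)$, so a union bound completes the proof. ∎

### E. Proofs of Corollary 1 and Remark 1

Take an admissible triple and an independent $X\sim\pi$. Put $N=N'+N''$, $Q=(X+N',Z)$ and $Y=X+N$. This is a simulation, and
$$I(X;Q|Y)=I(X;Z,N''|Y)\le I(X,N;Z,N'')=I(N;Z,N'')=H(w)-H(N'|Z).$$

Conversely, let $\pi$ be uniform, so that $H(X|Y)=H(w)$. Any simulation with $Q=(X',Z)$ gives an admissible triple through $N'=X'-X$ and $N''=Y-X'$. It satisfies $H(X|Q)=H(N'|Q)\le H(N'|Z)$. This proves Corollary 1.

For REC$[\gamma,\delta]$, let $a_Z\le1/2$ be the smaller of the two probabilities of $N'$ given $Z$. Then $\delta\ge(\mathbb Ea_Z)*\gamma$, so $H(N'|Z)\le H(\kappa)$ by Jensen's inequality. Equality holds for $Z=\gamma$ and $N'\sim\text{Bernoulli}(\kappa)$. This recovers (1).

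In Remark 1, suppose first that only the first BSC can be altered. The second coordinate of $N'$ must then vanish, and the capacity is $2H(\delta)-H(\kappa)$.

Now let Alice use each of the two options with probability $1/2$. Under crossover probabilities $(\gamma,\delta)$, let $N'$ take the values $00,10,01,11$ with probabilities
$$1-\kappa-t\kappa,\qquad\kappa-t(1-\kappa),\qquad t(1-\kappa),\qquad t\kappa ,$$
for a small $t>0$. Under $(\delta,\gamma)$, swap the coordinates. Direct calculation gives
$$\mathbb E(-1)^{N_1}=\mathbb E(-1)^{N_2}=1-2\delta,\qquad\mathbb E(-1)^{N_1+N_2}=(1-2\delta)^2,$$
so $N\sim w$. Finally, $H(N'|Z)>H(N_1'\oplus N_2'|Z)=H(\kappa)$. ∎
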